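\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathtools,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\begin{document}

\title[Measurement precision in the Kuramoto block model]{Communities in the Dense Directed Kuramoto Block Model: Measurement Precision and the Limits of Path Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nguyên, Lee and Stolz showed numerically that lead matrices, a second-level part of the path signature, can recover well-separated communities of Kuramoto oscillators from one time series. We ask how far this extends to weaker community structure. We consider $N$ oscillators with a common nonzero frequency and uniform initial phases. They form two equal communities on a directed graph with edge probabilities $p\pm\delta$, where $p$ is fixed and known, and their phases are sampled with Gaussian errors of size $\epsilon$. Let $\delta=N^{-\gamma}$, with $0<\gamma<1/2$ and $1/(1-2\gamma)$ not an integer. For $N^{o(1)}$ samples from the first $o(\log N)$ units of time, we prove that the critical error size is
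\[
\epsilon=N^{-1/2-\gamma\lceil 1/(1-2\gamma)\rceil}.
\]
Polynomially above this value, no estimator beats random guessing. Polynomially below it, a bounded number of lead matrices, together with the first sample, classify almost all oscillators. Higher signature levels therefore cannot improve the exponent. We also treat recordings of unlimited length. If $\lambda=\delta\sqrt N$ satisfies $1\le\lambda\le N^{o(1)}$, then detection from polynomially many samples requires $\Omega(\log^2N/\log 2\lambda)$ digits of precision, although the graph itself reveals almost all labels as soon as $\lambda\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

A recording of a networked system gives only an indirect view of the network. The dynamics transmit some features of the graph strongly and others faintly, and the faint ones are lost to measurement error. Such a loss cannot be repaired by a better method of analysis. In this article we quantify it for community structure in the Kuramoto model.

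\subsection{Motivation: Beyond Assortative Communities}

Nguyên, Lee and Stolz~\cite{NLS} study the \emph{Kuramoto Stochastic Block Model} (KSBM), in which oscillators are coupled along a stochastic block model graph. They divide its time series into clusterization, transient and steady state regimes, compute a lead matrix in each, and cluster the oscillators using these matrices. They report exact recovery in simulations of the \emph{assortative} KSBM, whose communities are cliques joined by few edges. They also extend their algorithm to higher levels of the path signature. The general KSBM, and conditions for recovery, are left open.

When the graph is visible, communities can be found even if the edge probabilities within and between them differ by only slightly more than $N^{-1/2}$~\cite{Abbe}. One might hope to approach this limit from the time series by using more regimes or deeper signatures. We show that the obstacle is the precision of the measurements.

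\subsection{Community Detection from Dynamics}

Several works give sufficient conditions for recovering communities without observing edges. Schaub \emph{et al.}~\cite{SST} use snapshots from many runs of a linear diffusion, and Wai \emph{et al.}~\cite{Wai} use outputs of a graph filter. Becchetti \emph{et al.}~\cite{BCNPT} and Xing and Johansson~\cite{XJ} use a single trajectory of an averaging or gossip process. Our results concern a single trajectory of a nonlinear system, and they include lower bounds for all estimators. We are not aware of an earlier determination of the precision that this problem requires.

\subsection{Contribution 1: Lower Bounds for All Estimators}

We work with two equal communities on a dense directed graph, with edge probabilities $p\pm\delta$, and put $\lambda=\delta\sqrt N$. We assume that $\delta\to0$, that $\lambda\ge1$, and that frequencies and initial phases are independent of the labels and the graph. We show that the trajectory is very close to a path which carries almost no information about the communities (Theorem~\ref{thm:approx}). This gives a lower bound for every function of the sampled data, and hence for every signature level and every split into regimes (Theorem~\ref{thm:lower}).

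For identical frequencies and uniform initial phases, we obtain a bound for recordings of any length (Theorem~\ref{thm:alltime}). In particular, when $\lambda=N^{o(1)}$, polynomially many samples with polynomially small errors never suffice.

The approximating path is built from a few rounds of matrix--vector products. That such rounds increase the information about a planted vector only geometrically is an idea of Simchowitz, El Alaoui and Recht~\cite{SER} for Gaussian matrices, following Price and Woodruff~\cite{PW}. For Bernoulli rows, we derive it from the symmetric strong data processing inequality of Liu, Cuff and Verdú~\cite{LCV}, which Hadar \emph{et al.}~\cite{HLPS} applied to estimation. Our contribution is the reduction of the Kuramoto flow to such rounds, with an error that has the optimal exponent.

\subsection{Contribution 2: Lead Matrices Attain the Critical Exponent}

Let the frequencies be identical and nonzero, let the initial phases be uniform, and let $\delta=N^{-\gamma}$. We give an estimator based on row averages of boundedly many lead matrices (Theorem~\ref{thm:upper}). It matches the lower bound for $N^{o(1)}$ samples from the first $o(\log N)$ units of time, for all $\gamma\in(0,\frac12)$ outside a discrete set (Corollary~\ref{cor:sharp}). The critical error size is $N^{-x^*(\gamma)}$, where $x^*$ is piecewise linear, has infinitely many jumps, and diverges at $\gamma=1/2$:
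\[
\begin{array}{c|ccccc}
\gamma & (0,\frac14) & (\frac14,\frac13) & (\frac13,\frac38) & (\frac38,\frac25)&\cdots\\[2pt]\hline
x^*(\gamma) & \frac12+2\gamma & \frac12+3\gamma & \frac12+4\gamma & \frac12+5\gamma&\cdots
\end{array}
\]
The estimator uses only the beginning of the recording, while the phases are still spread around the circle.

\subsection{Outline}

Section~\ref{sec:dyn} defines the model and states two results on its dynamics. Section~\ref{sec:det} gives the lower bounds, the estimator, and the resulting threshold, including a version with Brownian noise. Section~\ref{sec:disc} discusses what remains open. All proofs are in Appendix~\ref{app}.

\section{The Dense KSBM and its Dynamics}\label{sec:dyn}

\subsection{Model and Observations}

For $v\in\mathbb C^N$, write $\avg v=\frac1N\sum_iv_i$ and $\|v\|=\avg{|v|^2}^{1/2}$. Products and functions of vectors are taken entrywise, and matrices carry the operator norm. We put $\eta=N^{-1/2}$. Limits are taken as $N\to\infty$, and \emph{with high probability} means with probability $1-o(1)$.

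\begin{definition}\label{def:model}
(Dense KSBM)\\
Fix $p\in(0,1)$. Let $N=2m$, and let $\delta\to0$ with $\lambda:=\delta\sqrt N\ge1$. The labels $s\in\{\pm1\}^N$ are uniform subject to $\avg s=0$. Given $s$, all entries $A_{ij}$ are independent Bernoulli variables with means $p+\delta s_is_j$. The phases $\Theta=(\theta_i)$, lifted to $\R$, solve
\begin{equation}\label{eq:ksbm}
\dot\theta_i=\omega_i+\frac1N\sum_{j=1}^NA_{ij}\sin(\theta_j-\theta_i),\qquad \Theta(0)=\theta^0 .
\end{equation}
The pair $(\omega,\theta^0)$ is independent of $(s,A)$, and $\|\omega\|_\infty\le\log N$ with high probability.
\end{definition}

This is the directed KSBM of~\cite[Definition 2.1]{NLS} with two communities, after rescaling time so that the coupling strength is one. The diagonal of $A$ has no effect. Gaussian frequencies with a common mean are allowed, as in the collapsed configuration of~\cite{NLS}. We exclude distinct means, because the frequencies would then carry information about the labels regardless of the graph.

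Some results use a further assumption.

\begin{hypothesis}\label{hyp}
(Identical Frequencies and Uniform Phases)\\
All $\omega_i$ equal a fixed $\mu\ne0$, and the $\theta^0_i$ are independent and uniform on $[0,2\pi)$.
\end{hypothesis}

\begin{definition}
(Recording and Recovery)\\
Given a deterministic finite set $\cT\subset[0,\infty)$ and $\epsilon>0$, the \emph{recording} is
\[
\tilde\theta_i(t)=\theta_i(t)+\epsilon\,\xi_{i,t},\qquad i\in[N],\ t\in\cT,
\]
with independent standard Gaussian errors $\xi_{i,t}$. An \emph{estimator} is a function of the recording with values in $\{\pm1\}^N$. The communities are \emph{undetectable} if $\E|\avg{s\hat s}|\to0$ for every estimator $\hat s$. An estimator achieves \emph{almost exact recovery} if $|\avg{s\hat s}|\to1$ in probability.
\end{definition}

Write $z=e^{\imath\Theta}$ and
\[
H=\frac{A-p\one\one^\top}{N}=W+\frac{\delta}{N}ss^\top .
\]
Given $s$, the entries of $W$ are independent, centered and bounded by $1/N$. Hence $\|W\|\le C\eta$ with high probability~\cite[Theorem 4.4.5]{Ver}. If $A$ is observed and $\lambda\to\infty$, the leading singular vector of $H$ therefore gives almost exact recovery. In this notation, Equation~\eqref{eq:ksbm} reads
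\begin{equation}\label{eq:split}
\dot\Theta=F(\Theta)+\im(\bar z\,Hz),\qquad F(\Theta)=\omega+p\im(\bar z\avg z).
\end{equation}
The mean-field part $F$ does not depend on the graph.

\subsection{Low-Information Approximation}

We allow the approximation to use \emph{side information} $\Sigma$. It consists of $\omega$, $\theta^0$, and a uniformly random perfect matching between the two communities, given as unordered pairs. Let $C_0=C_0(p)\ge e$ be the constant of Lemma~\ref{lem:rounds}. We call an integer $k\ge1$ \emph{admissible} if
\[
(C_0\lambda)^{k-1}\le \sqrt N/\log^7N,
\]
and we put $\epsilon_k=\eta^k+\eta\delta^k$.

\begin{theorem}\label{thm:approx}
(Low-Information Approximation)\\
In the dense KSBM, let $k$ be admissible and $T\le\log^3N$. There are a random variable $\Pi$, determined by $(A,\Sigma)$, and a path $\hat\Theta$, determined by $(\Pi,\Sigma)$, such that $I(s;\Pi\mid\Sigma)\le N/\log^2N$ and, with high probability,
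\[
\sup_{t\le T}\|\Theta(t)-\hat\Theta(t)\|\le e^{6T}(\log N)^{8k}\epsilon_k .
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:approx}.
\end{proof}

The two terms of $\epsilon_k$ have a simple interpretation. Influence transmitted along $k$ edges contributes fluctuations of size $\eta^k$, and a component aligned with the communities of size $\eta\delta^k$. The second term first dominates when $\lambda^k$ exceeds $\sqrt N$.

\subsection{Time to Steady State}

To handle arbitrarily long recordings, we show that the dynamics settle quickly.

\begin{lemma}\label{lem:sync}
(Time to Steady State)\\
Assume Hypothesis~\ref{hyp} and $\delta\le N^{-1/4}$. There is $C=C(p)$ such that, with $t_*=C\log N$ and with high probability,
\[
\max_i|\dot\theta_i(t)-\mu|\le e^{-p^2(t-t_*)/4}\qquad\text{for all }t\ge t_*.
\]
\end{lemma}
\begin{proof}
Appendix~\ref{app:sync}.
\end{proof}

\section{Limits of Path Signatures for Community Detection}\label{sec:det}

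\subsection{Lower Bounds}

Signatures computed from a recording are functions of that recording, whatever the level, the time windows, or the transformation applied to the phases. The following bounds therefore apply to all of them.

\begin{theorem}\label{thm:lower}
(Precision Lower Bound)\\
In the dense KSBM, let $k$ be admissible, $T\le\log^3N$ and $\cT\subset[0,T]$. The communities are undetectable if
\[
\epsilon\ge|\cT|^{1/2}e^{6T}(\log N)^{9k}\epsilon_k .
\]
In particular, suppose that $\lambda=N^{o(1)}$, $T=O(\log N)$ and $|\cT|\le N^{O(1)}$. Then, for any fixed $c>0$, they are undetectable if
\[
\log\frac1\epsilon\le(1-c)\frac{\log^2N}{4\log(C_0\lambda)} .
\]
\end{theorem}

\begin{theorem}\label{thm:alltime}
(Recordings of Any Length)\\
There is $c_1=c_1(p)>0$ with the following property. Assume Hypothesis~\ref{hyp} and $1\le\lambda\le N^{c_1}$. For any finite $\cT\subset[0,\infty)$, the communities are undetectable if
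\[
\epsilon\ge|\cT|^{1/2}\exp\Big(-c_1\frac{\log^2N}{\log 2\lambda}\Big).
\]
\end{theorem}
\begin{proof}
Both theorems are proved in Appendix~\ref{app:lower}.
\end{proof}

\subsection{Filtered Lead Matrices}

The lead matrix of a path is the antisymmetric part of the second level of its signature~\cite{NLS}. For a path made of two segments with increments $u$ and $v$, it equals $\frac12(uv^\top-vu^\top)$.

Fix a sampling step $\Delta>0$ and an integer $k\ge2$. Define
\[
\Psi_w(y)=\prod_{l=0}^w\big(y-e^{lp\Delta/2}\big),\qquad
\Phi(y)=\frac{\Psi_1(y)\cdots\Psi_{k-1}(y)}{y-1}=\sum_{j=0}^J\Phi_jy^j,
\]
so that $J=k(k+1)/2-2$. The estimator has three steps.
\begin{enumerate}
\item For $0\le j\le J$, compute the lead matrix $L^{(j)}$ of the piecewise linear path through the samples at times $j\Delta$, $(j+1)\Delta$ and $(j+2)\Delta$.
\item Form the vector $Q=\frac1N\sum_j\Phi_jL^{(j)}\one$ and the angle $\hat\varphi=\frac12\arg\big(-\avg{Q^2e^{2\imath\tilde\Theta(0)}}\big)$.
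\item Return $\hat s_i=\sign\big(Q_i\sin(\hat\varphi-\tilde\theta_i(0))\big)$.
\end{enumerate}
The filter $\Phi$ cancels every contribution of order less than $k$, including those from the growing mean field.

\begin{theorem}\label{thm:upper}
(Recovery from Lead Matrices)\\
Assume Hypothesis~\ref{hyp}. Fix $\gamma\in(0,\frac12)$, an integer $k>1/(1-2\gamma)$, and $x>\frac12+k\gamma$. If $\delta=N^{-\gamma}$ and $\epsilon\le N^{-x}$, the estimator above achieves almost exact recovery.
\end{theorem}
\begin{proof}
Appendix~\ref{app:upper}.
\end{proof}

\subsection{The Critical Exponent}

\begin{corollary}\label{cor:sharp}
(Sharp Precision Threshold)\\
Assume Hypothesis~\ref{hyp}. Let $\delta=N^{-\gamma}$ and $\epsilon=N^{-x}$, where $\gamma\in(0,\frac12)$ and $1/(1-2\gamma)$ is not an integer. Put
\[
k=\Big\lceil\frac1{1-2\gamma}\Big\rceil,\qquad x^*(\gamma)=\frac12+k\gamma .
\]
\begin{itemize}
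\item If $x<x^*(\gamma)$, the communities are undetectable from any $N^{o(1)}$ samples taken in $[0,T]$ with $T=o(\log N)$.
\item If $x>x^*(\gamma)$, then $k(k+1)/2-1$ lead matrices and the first sample give almost exact recovery.
\end{itemize}
\end{corollary}
\begin{proof}
For some $c>0$ we have $\lambda^{k-1}\le N^{1/2-c}$ and $\lambda^k\ge N^{1/2+c}$. Thus $k$ is admissible and $\epsilon_k\le2N^{-x^*(\gamma)}$. Apply Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

The same exponent governs the stochastic KSBM of~\cite{NLS} on bounded windows, even if the whole path is known exactly.

\begin{corollary}\label{cor:stoch}
(Stochastic KSBM)\\
In the setting of Corollary~\ref{cor:sharp}, add independent Brownian noises $b\,dB_i$ to Equation~\eqref{eq:ksbm}, with $b=N^{-x}$. Suppose that the path is observed without error on a fixed interval $[0,T]$, $T>0$. The communities are undetectable if $x<x^*(\gamma)$, and almost exact recovery is possible if $x>x^*(\gamma)$.
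\end{corollary}
\begin{proof}
Appendix~\ref{app:stoch}.
\end{proof}

\section{Discussion}\label{sec:disc}

Our results mark out how far the approach of~\cite{NLS} extends in the dense model. Under Hypothesis~\ref{hyp}, lead matrices detect a contrast $N^{-\gamma}$ for every $\gamma<1/2$, provided the measurements are precise enough. On short recordings, and outside a discrete set of $\gamma$, no other statistic tolerates polynomially larger errors. On recordings of any length with $N^{o(1)}$ samples, Theorems~\ref{thm:alltime} and~\ref{thm:upper} show that the required exponent is of order $1/(1-2\gamma)$ as $\gamma\to1/2$. No fixed polynomial precision therefore reaches the threshold for an observed graph.

In~\cite{NLS}, the clusterization regime is discarded because its lead matrices show no block pattern. Our estimator uses exactly this early stage. The signal it finds has the form $s_i\sin(\varphi-\theta_i^0)$, which averages to nearly zero over each community. Community information can thus be present in lead matrices without appearing in their block averages.

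Several restrictions remain. The lower bounds use the independence of the rows of $A$, so they do not cover undirected graphs. Nor do they concern the assortative model simulated in~\cite{NLS}. The estimator needs identical frequencies and the value of $p$, and we prove almost exact rather than exact recovery. We have not determined the exact exponent for long recordings or at the jumps of $x^*$. For $\lambda=N^{o(1)}$ we prove only lower bounds.

\appendix
\section{Proofs and Technical Results}\label{app}

Throughout, $N$ is large and logarithms are natural. Constants $c,C>0$ may change from line to line and do not depend on $N$.

\subsection{Information Carried by a Few Rounds}

The first lemma is a form of the inequality of~\cite{LCV}. We include a proof for biased bits.

\begin{lemma}\label{lem:sdpi}
Let $(X_j,Y_j)$, $j\in[m]$, be independent pairs, where $Y_j\in\{\pm1\}$ and, given $Y_j$, the bit $X_j$ has mean $p+\delta Y_j$. Let $U$ take finitely many values, with $\mathbb P(U=u\mid X=x,Y=y)=f_u(x)g_u(y)$. For small $\delta$,
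\[
I(X;Y)-I(X;Y\mid U)\le C\delta^2\big(I(U;X\mid Y)+I(U;Y\mid X)\big).
\]
\end{lemma}
\begin{proof}
Code $Y_j$ as a bit. The law $\pi$ of each pair satisfies $\pi_{11}\pi_{00}=(1+\vartheta)\pi_{10}\pi_{01}$, with $0<\vartheta=O(\delta)$. A law satisfying this relation is determined by its two means $\alpha,\beta$. Its density with respect to the product of its marginals is $1+\vartheta g\,(x-\alpha)(y-\beta)$, where
\[
g=\big(1-\vartheta g(1-\alpha)\beta\big)\big(1-\vartheta g\,\alpha(1-\beta)\big).
\]
By the implicit function theorem, $g$ is smooth in $(\alpha,\beta,\vartheta)$ for $(\alpha,\beta)\in[0,1]^2$ and small $\vartheta$. The function $t\log t-t+1$ vanishes to second order at $1$. So the mutual information of this law, as a function of $(\alpha,\beta)$, has Hessian $O(\delta^2)$ uniformly on $[0,1]^2$.

Let $V_j=(U,X_{<j},Y_{>j})$ and $R_j=I(X_j;Y_j)-I(X_j;Y_j\mid V_j)$. Conditioning on $V_j$ multiplies the law of $(X_j,Y_j)$ by a function of $x_j$ and a function of $y_j$. This preserves the relation above. Taylor's formula at the unconditional means, followed by Pinsker's inequality, gives
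\[
R_j\le C\delta^2\big(I(V_j;X_j)+I(V_j;Y_j)\big)
=C\delta^2\big(2R_j+I(V_j;X_j\mid Y_j)+I(V_j;Y_j\mid X_j)\big).
\]
We absorb the term $2R_j$ into the left side. Since the pairs are independent,
\[
I(V_j;X_j\mid Y_j)=I(U;X_j\mid X_{<j},Y_{\ge j})\le I(U;X_j\mid X_{<j},Y),
\]
and these bounds sum to $I(U;X\mid Y)$. In the same way, $\sum_jI(V_j;Y_j\mid X_j)\le I(U;Y\mid X)$. Finally, the chain rule gives $I(X;Y\mid U)\ge\sum_jI(X_j;Y_j\mid V_j)$. Hence the left side of the lemma is at most $\sum_jR_j$.
\end{proof}

For the rest of this subsection and the next, we condition on $\Sigma$. Write the matched pairs as $u_j<v_j$. The signs $s_{u_j}=-s_{v_j}$ are then independent and uniform.

Distribute $A$ among $2N$ \emph{players}. For each $i$, one player holds $(A_{iu_j})_j$ and another holds $(A_{iv_j})_j$. In each round, every player announces a message determined by its own data and the messages of earlier rounds. Let $\Pi_r$ denote all messages of the first $r$ rounds. We say that the \emph{budget} is $B$ if, for each player, the product over the rounds of the sizes of its message alphabets is at most $e^B$.

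\begin{lemma}\label{lem:rounds}
There is $C_0=C_0(p)\ge e$ such that $I_r:=I(s;\Pi_r)\le(C_0\lambda)^{2r}B$.
\end{lemma}
\begin{proof}
The data consistent with given messages form a product set over the players. Hence the players' data remain independent given $s$ and those messages. Writing $M^\pi_t$ for the message of player $\pi$ in round $t$, we obtain
\[
I_r\le\sum_\pi\sum_{t\le r}I(M_t^\pi;s\mid\Pi_{t-1}).
\]

Fix a player $\pi$, holding say $X=(A_{iu_j})_j$, and put $Y_j=s_is_{u_j}$. The $Y_j$ are independent, and one of them is constant. The vector $Y$ is equivalent to $ss^\top$, which determines the law of $A$. So we may replace $s$ by $Y$ in all the mutual informations.

The variable $U=(\Pi_{r-1},M^\pi_r)$ has the product form required by Lemma~\ref{lem:sdpi}. Reveal its messages in order, with $\pi$ first in each round. The message $M_t^\pi$ lowers the conditional mutual information of $X$ and $Y$ by exactly $I(M_t^\pi;Y\mid\Pi_{t-1})$. The other messages cannot raise it, because they are independent of $X$ given $Y$ and the past. Thus
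\[
\sum_{t\le r}I(M_t^\pi;s\mid\Pi_{t-1})\le I(X;Y)-I(X;Y\mid U).
\]
The same conditional independence gives $I(U;X\mid Y)\le B$. Also,
\[
I(U;Y\mid X)\le I(U;Y)+I(U;X\mid Y)\le I_{r-1}+2B .
\]
By Lemma~\ref{lem:sdpi}, $I_r\le2CN\delta^2(I_{r-1}+3B)$. Since $I_0=0$ and $N\delta^2=\lambda^2\ge1$, the claim follows by induction.
\end{proof}

For a path $v:[0,T]\to\mathbb C^N$, define $\|v\|_*^2=\int_0^Te^{-10t}\|v(t)\|^2dt$. We identify scalars with constant vectors and set $0/0=0$.

\begin{lemma}\label{lem:overlap}
If the path $v$ is determined by a random variable $U$, then
\[
\E\big[N\|\avg{sv}\|_*^2/\|v\|_*^2\big]\le8\big(I(s;U)+1\big).
\]
The same bound holds for a single vector $v$ and the norm $\|\cdot\|$.
\end{lemma}
\begin{proof}
For a fixed real $v$ with $\|v\|=1$, the variable $\sqrt N\avg{sv}=\eta\sum_js_{u_j}(v_{u_j}-v_{v_j})$ is sub-Gaussian with variance proxy $2$. Hence $\E\exp(N\avg{sv}^2/8)\le\sqrt2$. For a fixed complex path, the ratio in the lemma is a convex combination of such squares, so the same exponential bound holds by Jensen's inequality. Now apply the Donsker--Varadhan inequality to the joint law of $(s,U)$ and the product of its marginals.
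\end{proof}

\subsection{Low-Information Approximation}\label{app:approx}

For a field $h:[0,T]\to\mathbb C^N$, consider the driven equation
\begin{equation}\label{eq:driven}
\dot\Theta=F(\Theta)+\im(\bar zh).
\end{equation}
The KSBM is the case $h=Hz$. The quadratic form of the Jacobian of $F$ is
\[
-\frac p{2N^2}\sum_{i,j}\cos(\theta_j-\theta_i)(v_j-v_i)^2\le p\|v\|^2 .
\]
Therefore solutions $\Theta,\Theta'$ with fields $h,h'$ satisfy, for almost every $t$,
\begin{equation}\label{eq:stab}
\frac d{dt}\|\Theta-\Theta'\|\le(p+\|h'\|_\infty)\|\Theta-\Theta'\|+\|h-h'\|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We may assume $\|\omega\|_\infty\le\log N$. Admissibility implies $k\le\log N$.

\emph{The messages.} Let $\Omega$ be the complex neighbourhood of $[0,T]$ of radius $1/(2\log N)$. Let $\mathcal A$ be the set of holomorphic functions on $\Omega$ that are bounded by $1$ and real on $[0,T]$. Put $\upsilon=\exp(-\log^3N)$.

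Cover $[0,T]$ by $O(\log^4N)$ discs of half that radius, centered on $[0,T]$. On each disc, a function in $\mathcal A$ is specified to accuracy $\upsilon/2$ by $O(\log^3N)$ rescaled Taylor coefficients, each given to $O(\log^3N)$ bits. Choose one member of $\mathcal A$ for each specification that occurs. This gives a set $\mathcal N\subset\mathcal A$, with $\log|\mathcal N|=O(\log^{10}N)$, which approximates every member of $\mathcal A$ within $\upsilon$ on $[0,T]$.

Start with $h^{(0)}=0$. Let $\Theta^{(r)}$ solve~\eqref{eq:driven} with field $h^{(r)}$ and initial value $\theta^0$, and put $z^{(r)}=e^{\imath\Theta^{(r)}}$. In round $r+1$, each player of row $i$ announces approximations in $\mathcal N$ of
\begin{equation}\label{eq:msg}
\sum_jH_{ij}\cos\theta_j^{(r)}(t)\qquad\text{and}\qquad\sum_jH_{ij}\sin\theta_j^{(r)}(t),
\end{equation}
where $j$ runs over its half of the row. Adding the two halves defines the real and imaginary parts of $h_i^{(r+1)}$. Then $\|h^{(r+1)}-Hz^{(r)}\|_\infty\le4\upsilon$ and $\|h^{(r+1)}\|_\infty\le3$ on $[0,T]$.

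We must check that the functions~\eqref{eq:msg} belong to $\mathcal A$. By induction, the real and imaginary parts of $h_i^{(r)}$ extend holomorphically to $\Omega$ with bound $2$. Where $\|\im\Theta\|_\infty\le1$, the complexified right side of~\eqref{eq:driven} is thus bounded by $\log N+\cosh2+4\cosh1\le2\log N$. Cauchy's existence theorem, applied at each real time, extends $\Theta^{(r)}$ to $\Omega$ with $\|\im\Theta^{(r)}\|_\infty\le1$. The functions~\eqref{eq:msg} are then bounded by $\frac12\cosh1<1$.

The budget is at most $\log^{12}N$. Take $\Pi=\Pi_{k-1}$ and $\hat\Theta=\Theta^{(k-1)}$. Lemma~\ref{lem:rounds} and admissibility give $I(s;\Pi)\le N/\log^2N$.

\emph{The gain in each round.} Let $v^{(0)}=z^{(0)}$ and $v^{(r)}=z^{(r)}-z^{(r-1)}$. The path $v^{(r)}$ is determined by $\Pi_r$. By Lemmas~\ref{lem:rounds} and~\ref{lem:overlap} and Markov's inequality, with probability $1-O(k/\log^2N)$,
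\[
\|\avg{sv^{(r)}}\|_*\le\eta(C_0\lambda)^r\log^7N\,\|v^{(r)}\|_*\qquad\text{for all }r<k .
\]
Since $Hv=Wv+\delta s\avg{sv}$, it follows with high probability that
\[
\|Hv^{(r)}\|_*\le\chi_r\|v^{(r)}\|_*,\qquad \chi_r=C\eta\big(1+\eta(C_0\lambda)^{r+1}\log^7N\big).
\]
Admissibility gives $\chi_r\le2C\eta$ for $r\le k-2$, and $\chi_{k-1}=O(\delta)\le1$.

\emph{The error.} Let $d_r=\|Hz^{(r)}-h^{(r)}\|_*$, so that $d_0\le\chi_0$. The growth rate in~\eqref{eq:stab} is at most $4$. Young's convolution inequality therefore gives
\[
\|v^{(r+1)}\|_*\le\|h^{(r+1)}-h^{(r)}\|_*\le d_r+4\upsilon .
\]
Thus $d_{r+1}\le\chi_{r+1}(d_r+4\upsilon)+4\upsilon$, and
\begin{equation}\label{eq:res}
d_{k-1}\le\chi_0\cdots\chi_{k-1}+8k\upsilon\le C^k\log^7N\,\epsilon_k\le(\log N)^{8k}\epsilon_k .
\end{equation}
Finally, apply~\eqref{eq:stab} with $h=Hz$ and $h'=h^{(k-1)}$. As $\|H\|\le1$,
\[
\frac d{dt}\|\Theta-\hat\Theta\|\le5\|\Theta-\hat\Theta\|+\|Hz^{(k-1)}-h^{(k-1)}\| .
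\]
By Gronwall's inequality and Cauchy--Schwarz, $\|\Theta(t)-\hat\Theta(t)\|\le e^{5T}\sqrt T\,d_{k-1}\le e^{6T}d_{k-1}$.
\end{proof}

\subsection{Tree Polynomials}

In this subsection we assume Hypothesis~\ref{hyp} and condition on $s$. We write $X\prec y$ if, for every fixed $c>0$, we have $\|X\|_\infty\le N^cy$ with high probability. Tree expansions of the following kind are standard in the analysis of message passing~\cite{BLM}.

A \emph{tree} $\tau$ is a finite rooted tree with an integer label at each vertex. If the root has label $n$ and subtrees $\tau_1,\dots,\tau_l$, the value of $\tau$ is the vector $z^n(H\tau_1)\cdots(H\tau_l)$. Its \emph{charge} is the sum of its labels. A \emph{leaf} is a non-root vertex without children.

A \emph{monomial} is a product $\tau_0\avg{\tau_1}\cdots\avg{\tau_l}$ in which none of $\tau_1,\dots,\tau_l$ is the trivial tree $1$. We call $\avg{\tau_1},\dots,\avg{\tau_l}$ its \emph{scalar factors}. Its \emph{weight} is its total number of edges plus the number of scalar factors with nonzero charge.

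\begin{lemma}\label{lem:tree}
At $z=e^{\imath\theta^0}$, a fixed monomial with weight $w$ and $j$ edges is $\prec\eta^w(1+\eta\lambda^j)$.

Suppose also that $\delta=N^{-\gamma}$ and $k>1/(1-2\gamma)$, with $\gamma\in(0,\frac12)$ and $k$ fixed. Then, up to errors $\prec N^{-c}\eta\delta^k$ for some $c>0$, the monomial $z^nH^kz^{n'}$ equals $\delta^ksz^n\avg{sz^{n'}}$, and every monomial of weight at least $k$ that is not of this form vanishes.
\end{lemma}
\begin{proof}
First consider a tree $\tau$ with $j$ edges, in which $H$ is replaced by $W$ and the vertices may also carry factors $s$. We claim that
\begin{equation}\label{eq:mom}
\tau\prec\eta^j,\qquad\avg\tau-\E\avg\tau\prec\eta^{j+1}.
\end{equation}
Expand a $2q$-th absolute moment as a sum over maps from $2q$ copies of the tree to $[N]$. A term vanishes unless each entry of $W$ that occurs does so at least twice. So the image graph has at most $qj$ edges, and each term is $O(N^{-2qj})$.

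For one coordinate of $\tau$, the image is connected and has a fixed root. There are $O(N^{qj})$ such terms. For the centered average, each copy must also share a vertex with another copy, so the image has at most $q$ components. There are then $O(N^{qj+q})$ terms, and the averages contribute a factor $N^{-2q}$. Markov's inequality with large $q$ proves~\eqref{eq:mom}.

If the charge is nonzero, then $\E\avg\tau=0$, by rotating all phases. The same holds if the number of factors $s$ is odd, because a permutation exchanging the communities preserves the law of $(W,z)$. In either case the average \emph{gains} a factor $\eta$.

Now substitute $Hv=Wv+\delta s\avg{sv}$ on every edge of a monomial. Consider a term in which $d$ edges take the second summand, and cut those edges. Each resulting piece is averaged, except for the piece containing the root of $\tau_0$. An averaged piece gains if it is charged or if it meets exactly one cut edge. With $g$ gains, the term is $\prec\eta^{j+g}\lambda^d$.

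An uncut charged scalar factor provides one gain. A scalar factor with a cut provides at least two, and a cut in $\tau_0$ provides at least one. Hence $j+g\ge w$, and $j+g\ge w+1$ when $d\ge1$. This proves the first statement.

For the second statement, note that $\eta\lambda^k$, $\lambda$ and $1/\delta$ are positive powers of $N$. So terms with $w>k$ are negligible, and so are terms with $w=k$ and $d<k$. If $w=d=k$, every edge is cut, and the term is negligible unless $g=1$. In that case there is no scalar factor, $\tau_0$ has a single leaf, and all vertices between the root and the leaf have label zero. This is the stated term of $z^nH^kz^{n'}$.
\end{proof}

\subsection{Time to Steady State}\label{app:sync}

\begin{proof}[Proof of Lemma~\ref{lem:sync}]
We work in the frame rotating at speed $\mu$. Put $a=p/2$, $Z=\avg z$ and $G=\im(\bar zHz)$. With high probability, $\|H\|\le C\delta$, all row sums of $A$ are $(p+o(1))N$, and any two rows have at least $p^2N/2$ ones in common. From $\dot z=a(Z-\bar Zz^2)+\imath zG$ we get
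\begin{equation}\label{eq:Z}
\frac d{dt}|Z|\ge a|Z|\big(1-|\avg{z^2}|\big)-|\avg{zG}|\ge-C\delta .
\end{equation}
Let $t_1=\frac3p\log N$ and $t_2=\frac2p(3+\frac6p)\log N$. Let $\nu>0$ be a small constant, depending only on $p$, to be chosen in Step 2.

\emph{Step 1: leaving incoherence.} Put $\Gamma(t)=\int_0^t|Z|$, and consider times $t\le t_1$ with $\Gamma(t)\le2/(a\nu^2)$. The flow of $\dot\zeta=a(Z-\bar Z\zeta^2)$ consists of Möbius automorphisms $M_t$ of the disc~\cite{MMS}. They are $e^{p\Gamma}$-Lipschitz on the circle, and Gronwall's inequality gives $\|z(t)-M_t(z(0))\|\le C\delta te^{p\Gamma}$.

Under the uniform measure on the circle, $\int M_t^2=M_t(0)^2=(\int M_t)^2$. The empirical law of $z(0)$ is at Wasserstein distance $\prec\eta$ from that measure. Hence $\avg{z^2}-Z^2\prec\delta$, uniformly over these times.

Next, $2\imath\avg{zG}=\avg{Hz}-\avg{z^2H\bar z}$ is $C\delta$-Lipschitz in $z$. By Lemma~\ref{lem:tree}, it is $\prec\eta^2$ at time zero, and $Hz(0)\prec\eta$. Since $\|G\|\le\|Hz(0)\|+C\delta\|z-z(0)\|$, we also have $\|z-z(0)\|\prec\Gamma+\eta$. So~\eqref{eq:Z} gives, with high probability,
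\[
\frac d{dt}|Z|\ge a|Z|(1-|Z|^2)-N^{-1/5}(|Z|+\Gamma+\eta).
\]

By the central limit theorem, $|Z(0)|\ge\eta/\log N$ with high probability. We claim that $\frac d{dt}|Z|\ge\frac a2|Z|(1-|Z|^2)$ until $|Z|$ reaches $1-\nu^2$. As long as this holds, we have $\Gamma\le2|Z|/(a\nu^2)$ and $\eta\le|Z|\log N$. The error term above is then $o(|Z|)$, so the inequality persists by continuity.

Thus $|Z|^2/(1-|Z|^2)$ grows at least as fast as $e^{at}$, and $|Z|$ reaches $1-\nu^2$ before time $t_1$. By~\eqref{eq:Z}, the state at time $t_1$ lies in $\mathcal U=\{|Z|\ge1-2\nu^2\}$.

\emph{Step 2: oscillators near the antipode.} Fix $A$, and consider any solution started in $\mathcal U$. By~\eqref{eq:Z}, it keeps $|Z|\ge1-3\nu^2$ for a time $\log^2N$. With $\psi=\arg Z$, it follows that $\|z-e^{\imath\psi}\|=O(\nu)$. Uniformly in $i$, we then have
\[
\tfrac1N(Az)_i=pe^{\imath\psi}+O(\nu),\qquad \|Hz\|_\infty=O(\nu),\qquad
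\tfrac d{dt}(\theta_i-\psi)=-p\sin(\theta_i-\psi)+O(\nu).
\]
Choose $C_1=C_1(p)$ large. Once $\theta_i-\psi$ is farther than $C_1\nu$ from $\pi$, it enters $[-\frac12,\frac12]$ modulo $2\pi$ in bounded time and remains there. Let $\mathcal B_i\subset\mathcal U$ be the set of starting points for which $\theta_i-\psi$ instead stays within $C_1\nu$ of $\pi$ for a time $t_2$.

Take two distinct points of $\mathcal B_i$ that differ only in coordinate $i$. Let $d(t)$ be the difference of the two solutions, lifted so that $d_i(0)=O(\nu)$ and $\|d(0)\|=\eta|d_i(0)|$. Equation~\eqref{eq:stab} and the formula for $(Az)_i$ give
\[
\frac d{dt}\|d\|\le(p+C\nu)\|d\|,\qquad\frac d{dt}|d_i|\ge(p-C\nu)|d_i|-\|d\|,
\]
the second as long as $|d_i|\le\sqrt\nu$.

While $|d_i|\le\sqrt\nu$ and $\|d\|\le\nu|d_i|$, these inequalities give $\|d\|/|d_i|\le\eta e^{C\nu t}$. For small $\nu$, this is at most $N^{-1/4}$ on $[0,t_2]$. The two values of $\psi$ then differ by $o(1)$, so $|d_i|\le2C_1\nu+o(1)<\sqrt\nu$. Both conditions therefore persist until $t_2$, and $|d_i(0)|\le e^{-pt_2/2}$. Hence $\mathcal B_i$ meets each coordinate circle in direction $i$ in a set of length $O(e^{-pt_2/2})$.

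By Liouville's formula, the logarithm of the density of $\Theta(t_1)$ on the torus is a constant minus the integral of the divergence along the backward flow. In the supremum norm, the divergence is $2N$-Lipschitz and the backward flow is $e^{2t}$-Lipschitz. So the log-density is $Ne^{2t_1}$-Lipschitz, and its conditional densities on coordinate circles are $O(N^{1+6/p})$. Therefore
\[
\mathbb P\big(\Theta(t_1)\in\mathcal B_i\mid A\big)\le CN^{1+6/p}e^{-pt_2/2}=CN^{-2}.
\]
By a union bound, with high probability all phases lie in an arc of length $1$ at time $t_*=t_1+2t_2$.

\emph{Step 3: contraction.} Lift the phases to an interval of length $1$, and let $\theta_i$ and $\theta_j$ be the largest and the smallest. Keeping only the indices $l$ with $A_{il}=A_{jl}=1$, we get
\[
\dot\theta_i-\dot\theta_j\le-\frac1N\sum_{l:\,A_{il}=A_{jl}=1}\big(\sin(\theta_i-\theta_l)+\sin(\theta_l-\theta_j)\big)\le-\frac{p^2}4(\theta_i-\theta_j).
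\]
So the diameter decays at rate $p^2/4$. It bounds every velocity in the rotating frame.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

\begin{lemma}\label{lem:red}
Let $\mathcal O$ be an observation. Let $\Pi$ be determined by $(A,\Sigma)$, with $I(s;\Pi\mid\Sigma)=o(N)$. Let $\mathcal G$ be a high-probability event determined by $(s,A,\Sigma)$. Suppose that, uniformly on $\mathcal G$, the law of $\mathcal O$ given $(s,A,\Sigma)$ has relative entropy $o(N)$ with respect to a law determined by $(\Pi,\Sigma)$. Then the communities are undetectable from $\mathcal O$.
\end{lemma}
\begin{proof}
Revealing $\Pi$ and the indicator of $\mathcal G$ gives
\[
I(s;\mathcal O\mid\Sigma)\le I(s;\Pi\mid\Sigma)+\log2+I(s;\mathcal O\mid\Sigma,\Pi,1_{\mathcal G}).
\]
The complement of $\mathcal G$ contributes at most $\mathbb P(\mathcal G^c)N\log2$ to the last term. On $\mathcal G$, the mutual information is at most the mean relative entropy with respect to any reference law determined by the conditioning. Thus $I(s;\mathcal O\mid\Sigma)=o(N)$. Lemma~\ref{lem:overlap} now gives $\E\avg{s\hat s}^2=o(1)$ for every estimator.
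\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use as reference the law of a recording of $\hat\Theta$. The relative entropy is
\begin{equation}\label{eq:KL}
\frac N{2\epsilon^2}\sum_{t\in\cT}\|\Theta(t)-\hat\Theta(t)\|^2 .
\end{equation}
By Theorem~\ref{thm:approx}, this is at most $N/\log^2N$ with high probability. Lemma~\ref{lem:red} gives the first statement.

For the second, the largest admissible $k$ equals $(1+o(1))\log N/(2\log(C_0\lambda))$ and tends to infinity. Since $\epsilon_k\le2\delta^k$, the required lower bound on $\epsilon$ is at most $\exp(-(1-o(1))\frac k2\log N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alltime}]
Take $c_1\le1/4$ and put $D=\log^2N/\log2\lambda$. The largest admissible $k$ satisfies $(\log N)^{8k}\epsilon_k\le e^{-c_2D}$, where $c_2>0$ depends only on $p$. Apply Theorem~\ref{thm:approx} with $T=t_*+c_2D/12$, and extend the approximation by $\hat\Theta(t)=\hat\Theta(T)+\mu(t-T)\one$ for $t>T$. By Lemma~\ref{lem:sync}, with high probability,
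\[
\sup_{t\ge0}\|\Theta(t)-\hat\Theta(t)\|\le e^{6t_*-c_2D/2}+4p^{-2}e^{-p^2c_2D/48}.
\]
Since $\log N\le2c_1D$, the right side is $o(e^{-c_1D})$ when $c_1$ is small enough. Then~\eqref{eq:KL} is $o(N)$, and Lemma~\ref{lem:red} applies.
\end{proof}

\subsection{Filtered Lead Matrices}\label{app:upper}

We now make the assumptions of Theorem~\ref{thm:upper}. Put $z=e^{\imath(\Theta-\mu t)}$, $Z=\avg z$ and $a=p/2$. Then $\dot\Theta=\mu+V$, where $V=p\im(\bar zZ)+\im(\bar zHz)$ has weight one.

Let $\mathfrak A$ be the algebra of formal linear combinations of monomials, graded by weight. Differentiation in time acts on $\mathfrak A$ as the derivation $\cD$ that commutes with $H$ and $\avg\cdot$ and satisfies
\begin{equation}\label{eq:D}
\cD z^n=na\big(Zz^{n-1}-\bar Zz^{n+1}\big)+\frac n2\big(z^{n-1}Hz-z^{n+1}H\bar z\big).
\end{equation}

\begin{lemma}\label{lem:diag}
The derivation $\cD$ does not lower weight. Its weight-preserving part $\cD_0$ is diagonalizable on the elements of weight $w$, with eigenvalues in $\{0,a,\dots,wa\}$.
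\end{lemma}
\begin{proof}
The last two terms of~\eqref{eq:D} add an edge and preserve the charge of the tree. They raise the weight. The first two terms create a charged factor $Z$ or $\bar Z$ and change the charge of the tree by one. They also raise the weight, unless they turn a scalar factor of charge $\pm1$ into one of charge zero.

Thus $\cD_0Z=aZ$ and $\cD_0\bar Z=a\bar Z$. For any other scalar factor $\avg\tau$ of charge one, $\cD_0\avg\tau=aZ\kappa_\tau$, where $\kappa_\tau$ is a combination of scalar factors of charge zero. Since $\cD_0\kappa_\tau=0$, the element $\avg\tau-Z\kappa_\tau$ lies in the kernel of $\cD_0$, and it has the same weight as $\avg\tau$. Use it as a generator in place of $\avg\tau$, and do the same for charge $-1$. In the new generators, $\cD_0=a(Z\partial_Z+\bar Z\partial_{\bar Z})$.
\end{proof}

Fix a large integer $w_*$, and discard all terms of weight above $w_*$. By Lemma~\ref{lem:diag}, $\cD$ satisfies a polynomial equation on this quotient. So $e^{t\cD}$ is well defined there. It respects products and commutes with $\avg\cdot$.

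\begin{lemma}\label{lem:flow}
There are constants $c_{w}\to\infty$ such that, for each fixed $f\in\mathfrak A$ and uniformly for bounded $t \ge 0$,
\[
f(z(t))-(e^{t\cD}f)(z(0))\prec N^{-c_{w_*}} .
\]
\end{lemma}
\begin{proof}
We first bound monomials of large weight at time $t$. Lemma~\ref{lem:tree} gives $V(z(0))\prec\eta$, so $z(t)-z(0)\prec\eta$ by Gronwall's inequality in the supremum norm. We have $\|Hv\|_\infty\le\|v\|\le\|v\|_\infty$. Therefore $Hz(t)^n\prec\eta$ for each fixed $n$, and $\avg{z(t)^n}\prec\eta$ for $n\ne0$.

It follows that a tree with $l$ leaves is $\prec\eta^l$, and that every scalar factor is $\prec\eta$. Applying $\|H\|\le C\delta$ along a longest path shows that a tree of height $l$ is at most $(C\delta)^{l-1}$. A monomial of large weight has many scalar factors, or a tree with many leaves, or a tree of large height. Hence each fixed monomial of weight above $w$ is $\prec N^{-c_w}$ at $z(t)$, with $c_w\to\infty$.

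Now let $f_u$ be the truncated element $e^{u\cD}f$. The derivative of $f_{t-u}(z(u))$ in $u$ is a combination, with bounded coefficients, of finitely many monomials of weight above $w_*$. Integrate over $u\in[0,t]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call an error \emph{negligible} if it is $\prec N^{-c}\eta\delta^k$ for some $c>0$. The measurement errors change $Q$ by $\prec\epsilon$, which is negligible. Choose $w_*\ge k$ so large that the truncation errors are negligible too.

\emph{A formal expression for $Q$.} Put $\cS=e^{\Delta\cD}$ and $\alpha=\int_0^\Delta e^{u\cD}V\,du$. The element $\alpha$ has weight at least one. By Lemma~\ref{lem:flow}, the increment of $\Theta$ over $[j\Delta,(j+1)\Delta]$ is $\mu\Delta+\cS^j\alpha$ evaluated at $z(0)$, up to a negligible error. The formula for the lead matrix of two segments then represents $L^{(j)}\one/N$ by $\cS^jR$, where
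\[
R=-\frac{\mu\Delta}2(\cS-1)(\alpha-\avg\alpha)+R_2,\qquad R_2=\frac12\big(\alpha\avg{\cS\alpha}-(\cS\alpha)\avg\alpha\big).
\]
So $Q$ is represented by $\Phi(\cS)R$.

By Lemma~\ref{lem:diag}, $\Psi_w(\cS)$ maps elements of weight at least $w$ to elements of weight at least $w+1$. Now $(y-1)\Phi=\Psi_1\cdots\Psi_{k-1}$, the polynomial $\Psi_2\cdots\Psi_{k-1}$ divides $\Phi$, and $R_2$ has weight at least two. Hence $\Phi(\cS)R$ has weight at least $k$.

\emph{The leading term.} By Lemma~\ref{lem:tree}, we need only the coefficients of the monomials $z^nH^kz^{n'}$. We may compute them modulo the ideal generated by the scalar factors. This ideal is preserved by $\cD$, and it contains $\avg\alpha$ and $R_2$. Modulo the ideal, $\cD$ adds exactly one edge. Also, $\Psi_w(\cS)$ is a nonzero real multiple of $\cD$ plus higher powers of $\cD$. The part of $\Phi(\cS)R$ with $k$ edges is therefore a nonzero real multiple of $\cD^{k-1}\im(\bar zHz)$.

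To obtain a tree with a single leaf, every derivative must act on the current leaf. It replaces $z$ by $\frac12(Hz-z^2H\bar z)$, and $\bar z$ by the conjugate expression. Only the first summand gives the old leaf the label zero. So the relevant part of $\cD^{k-1}\im(\bar zHz)$ is $2^{1-k}\im(\bar zH^kz)$. With $Y=\avg{se^{\imath\theta^0}}$ and $\varphi=\arg Y$, we conclude that
\[
Q_i=c_*\delta^k|Y|\,s_i\sin(\varphi-\theta_i^0)+\text{a negligible error},
\]
where $c_*\ne0$ is real and independent of $N$.

\emph{Reading the labels.} By the central limit theorem, $|Y|\ge\eta/\log N$ with high probability. Thus $Q$ is a nonzero multiple of $s\sin(\varphi-\theta^0)+o(1)$, uniformly over the coordinates. The empirical law of $\theta^0$ tends to the uniform law, so
\[
\avg{\sin^2(\varphi-\theta^0)\,e^{2\imath\theta^0}}=-\tfrac14e^{2\imath\varphi}+o(1),
\]
uniformly in $\varphi$. Hence $\hat\varphi=\varphi+o(1)$ modulo $\pi$. Up to a common sign, $\hat s_i=s_i$ except where $\sin(\varphi-\theta_i^0)=o(1)$. With high probability there are $o(N)$ such indices.
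\end{proof}

\subsection{Stochastic KSBM}\label{app:stoch}

\begin{proof}[Proof of Corollary~\ref{cor:stoch}]
Let $\Theta^b$ be the noisy solution and $\Theta$ the noiseless one. On $[0,T]$, Gronwall's inequality gives $\Theta^b-\Theta\prec b$ and $\E\|\Theta^b(t)-\Theta(t)\|^2\le Cb^2$, where the expectation is over the noise. The proof of Theorem~\ref{thm:upper} used only a uniform bound on the measurement errors. It therefore applies with $\Delta=T/(J+2)$ when $x>x^*(\gamma)$.

Let $x<x^*(\gamma)$. Use as reference the law of Equation~\eqref{eq:driven} with field $h^{(k-1)}$, initial value $\theta^0$ and the same Brownian noise. By Girsanov's theorem, the relative entropy is at most
\[
\frac N{2b^2}\,\E\int_0^T\big\|He^{\imath\Theta^b}-h^{(k-1)}\big\|^2dt\le CN\Big(\|H\|^2+\frac{d_{k-1}^2}{b^2}\Big).
\]
With high probability, $\|H\|\le C\delta$ and~\eqref{eq:res} holds, so this is $o(N)$. Lemma~\ref{lem:red} completes the proof.
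\end{proof}

\end{document}
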